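# On the Gap Between Label and Full Differential Privacy in the Central Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Ma, Shen, Wang and Fan showed that, over a Hölder ball, central differential privacy (CDP) has the same minimax rate whether it protects only labels or whole samples. We show that this conclusion does not extend to general problems, even when the features are known to be uniform. We construct a testing problem that $\epsilon$-label CDP solves with $\tilde O(\epsilon^{-8/5})$ samples, while full $(\epsilon,\delta)$-CDP needs $\Omega(\epsilon^{-9/5})$ samples for every $\delta\le\epsilon$. We then find, inside every Hölder ball of order $\beta\le 1$, a fixed class of regression functions for which the two minimax risks have different exponents when $\epsilon$ decreases at a suitable polynomial rate. In contrast, for tests between convex hypotheses the gap is at most a universal constant.

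## I. Introduction

Differential privacy [2] protects each training sample as a whole. Label differential privacy [3], [4] treats the features as public. Zhao et al. [1] measured the value of this relaxation for $\beta$-Hölder functions of $d$ variables, with a feature density bounded from below. For regression with bounded labels, they obtained the rate
$$N^{-\frac{2\beta}{2\beta+d}}+(\epsilon N)^{-\frac{2\beta}{d+\beta}}$$
under both label CDP and full CDP. Their bounds also coincide for classification and for heavy-tailed regression. They concluded that, in the central model, giving up feature privacy gains only a constant factor.

It is natural to ask whether this is a case of a general theorem. The known advantages of label privacy come from learning the feature distribution at no privacy cost. If that distribution is known, the features alone carry no information about the unknown parameter, and a fully private learner can draw as many fresh features as it likes. Can every label CDP procedure then be replaced by a full CDP procedure that uses a constant factor more samples?

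We show that it cannot. Table I lists the results.

| Problem | Quantity | Label CDP | Full CDP |
|---|---|---|---|
| Whole Hölder ball [1] | Privacy term of the risk | $(\epsilon N)^{-2\beta/(d+\beta)}$ | The same |
| Test of Section IV | Sample complexity | $\tilde O(\epsilon^{-8/5})$ | $\Omega(\epsilon^{-9/5})$ |
| Subclass of Section V, $\epsilon=N^{-7/12}$ | Risk | $O(N^{-\kappa/2})$ | $\Theta(N^{-5\kappa/12})$ |
| Any convex hypotheses | Sample complexity | $N_{\rm lab}$ | At most $800N_{\rm lab}$ |

*Table I. Here $\kappa=1+2\beta/d$. The feature distribution is known in the last three rows.*

In the example, most labels are entries of a large unknown table, with an observed random sign and an unknown offset. A few labels are noisy copies of the whole table. A change of offset can be hidden by shifting the sampled entries slightly and then flipping a few signs. The signs are features, so this second step is available against a fully private test but not against a label private one.

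Our findings are the following.

- **Comparison of sample complexities.** With uniform features, label CDP can save a factor of order $(\epsilon\ln(1/\epsilon))^{-1/5}$ in sample size. The upper bound uses pure privacy, and the lower bound allows approximate privacy.
- **Comparison of rates.** Under the assumptions of [1] for bounded regression, equality of the two rates is not inherited by subclasses. It therefore cannot follow from a general conversion of label CDP learners into full CDP learners.
- **Role of convexity.** No such gap occurs between hypotheses that are closed under mixtures.

These results are consistent with the theorems of [1], which concern the whole ball.

## II. Related Work

**Label privacy and public data.** Label private learning was studied in [3] and is characterized by the VC dimension [5]. Thresholds on an infinite domain cannot be learned under full privacy [6], which separates the two notions. This separation disappears when the feature distribution is known or public unlabeled data are available [5], [7]. Dimension-free bounds for convex optimization under label privacy appear in [4]. The standard hard instances for full privacy in that setting also have an unknown feature distribution. To our knowledge, no polynomial separation for testing or regression has been published when this distribution is known.

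**Private testing.** Canonne et al. [8] determined the sample complexity of privately testing two simple hypotheses. Section VI combines their clamping argument with the classical minimax treatment of convex hypotheses [14]. Our lower bounds use the coupling method of [9], also used in [8].

**Robustness and privacy.** Adding noise to the distance from a set of datasets is a standard device [11], [12], and our label private test uses it. Corruptions tailored to the realized sample are known to be stronger than oblivious ones in Gaussian mean testing [13]. Our coupling is tailored in the same sense. The new ingredients are the model and the two arguments showing that it resists label changes much better than sample changes.

## III. Preliminaries

### A. Privacy

Let $d_H(D,D')$ be the number of positions at which two datasets differ.

**Definition 1.** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-full CDP* if
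$$\mathrm P(\mathcal A(D)\in S)\le e^\epsilon\,\mathrm P(\mathcal A(D')\in S)+\delta$$
for every event $S$ whenever $d_H(D,D')=1$. It is *$\epsilon$-label CDP* if this holds with $\delta=0$ for all such pairs with identical features.

**Lemma 1** (cf. [8], [9]). *Let $(D,D')$ be jointly distributed and let $E$ be an event. If $\mathcal A$ is $(\epsilon,\delta)$-full CDP, then the laws of its outputs satisfy*
$$\mathrm{TV}(\mathcal A(D),\mathcal A(D'))\le \mathrm P(E^c)+(\epsilon+\delta)\,\mathbb E[d_H(D,D')\mathbf 1_E].$$
*If $D$ and $D'$ always have identical features, the same holds for $\epsilon$-label CDP with $\delta=0$.*

*Proof.* For adjacent datasets, the probabilities of an output event differ by at most $1-e^{-\epsilon}+\delta\le\epsilon+\delta$. Apply the triangle inequality along a path from $D$ to $D'$, and average. ∎

### B. Sample Complexity and Risk

A testing problem consists of two sets $\mathcal P_0,\mathcal P_1$ of distributions of $(X,Y)$. The error of a test is its largest probability of not returning $b$ on i.i.d. samples from a member of $\mathcal P_b$, over $b\in\{0,1\}$. We write $N_{\rm lab}(\epsilon)$ and $N_{\rm full}(\epsilon,\delta)$ for the least sample sizes at which error at most $1/4$ is attainable under the two definitions.

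For regression, $X$ is uniform on $[0,1]^d$ and $Y=\eta(X)$. The excess risk is $\mathbb E\|\hat\eta-\eta\|_2^2$. Its minimax values over a class $\mathcal H$ are denoted by $\mathcal R_{\rm lab}(\mathcal H;N,\epsilon)$ and $\mathcal R_{\rm full}(\mathcal H;N,\epsilon,\delta)$.

Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ are universal for testing. For regression they may depend on $d,\beta,L,T$.

## IV. Hypothesis Testing

### A. The Model

Call a pair of integers $(m,k)$ *admissible* if $m\ge k\ge100$ and $m\ge400k\ln m$. Set
$$r=\left\lfloor\frac{\sqrt m}{20}\right\rfloor,\qquad s=\left\lfloor\frac{m}{200\sqrt{k\ln m}}\right\rfloor,\qquad G=50m^4.$$
Admissibility gives $m\ge400k$ and $s\ge2r\ge2$.

The unknown parameters are a bit $b$ and a table $u\in\{-r,\dots,r\}^G$. Under $P_{b,u}$, the feature $X=(t,j,\sigma)$ is uniform on $\mathcal X=[m]\times[G]\times\{\pm1\}$. The label is generated as follows.

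- If $t>4k$, the sample is *ordinary*, and $Y=b+\sigma u_j$.
- If $t\le4k$, the sample is a *reference* sample. Its label $Y\in\{\pm1\}^G$ has independent coordinates and mean $u/s$.

The label set is $\mathcal Y=\{-r,\dots,r+1\}\cup\{\pm1\}^G$. The hypotheses are $\mathcal P_b=\{P_{b,u}\}_u$, so the task is to find the mean of the ordinary labels.

### B. Full CDP and Label CDP

*1) Lower bound.* Draw $u$ uniformly, and let $D_b$ consist of $N$ independent samples from $P_{b,u}$. Define
$$\Gamma_N=\frac{20N}{\sqrt m}+\frac{1600\,(Nk)^{3/2}\sqrt{\ln m}}{m^2}.$$

**Theorem 1.** *Let $(m,k)$ be admissible and $N\le m^2$. There are a coupling of $D_0$ and $D_1$ and an event $E$ such that*
$$\mathrm P(E^c)\le0.01,\qquad \mathbb E[d_H(D_0,D_1)\mathbf 1_E]\le\Gamma_N.$$
*Hence every $(\epsilon,\delta)$-full CDP test has error at least $\frac12\big(0.99-(\epsilon+\delta)\Gamma_N\big)$.*

*Proof.* (Outline) We raise $b$ by one and lower each sampled value $\sigma u_j$ by one, which preserves the ordinary labels. A value equal to $-r$ cannot be lowered, so we send it to $r$ by flipping $\sigma$. This cyclic shift preserves the uniform distribution. The table moves by at most $\sqrt N$ in Euclidean norm, so few reference labels change. Details are in Appendix A. ∎

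*2) Upper bound.* Consider a batch of $m$ samples, with ordinary indices $A$ and reference indices $B$. Let $\mathcal G_b$ be the set of batches whose ordinary labels are integers, whose reference labels are vectors, and which satisfy
$$2k\le|B|\le6k,\tag{1}$$
$$\Big|\sum_{i\in I}\sum_{l\in J}\big(s\sigma_iY_l(j_i)-Y_i\big)\Big|\le\frac{km}{16}\quad\text{for all }I\subseteq A\text{ with }|I|\le k\text{ and all }J\subseteq B,\tag{2}$$
$$\Big|\sum_{i\in A}(Y_i-b)\Big|\le\frac m4.\tag{3}$$
Condition (2) says that the reference labels predict the sum of any $k$ ordinary labels.

Let $\rho(D)$ be the least number of label changes that move a batch $D$ into $\mathcal G_0$, capped at $k$. Set $\rho(D)=k$ if no label changes suffice. Given $N\ge m$ samples, form $M=\lfloor N/m\rfloor$ disjoint batches and return
$$\hat b=\mathbf 1\Big(\sum_{a=1}^M\rho(D^{(a)})+\mathrm{Lap}(1/\epsilon)>\frac{Mk}2\Big).\tag{4}$$

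**Theorem 2.** *For admissible $(m,k)$, the test (4) is $\epsilon$-label CDP and has error at most*
$$e^{-M/25}+\tfrac12e^{-\epsilon Mk/4}.$$
*For $M=1$, the first term can be replaced by $0.1$.*

*Proof.* (Outline) A batch from $P_{b,u}$ lies in $\mathcal G_b$ with probability at least $0.9$. Two batches that differ in at most $k$ labels share at least $k$ reference labels. By (2), their ordinary labels then have nearly equal sums, so they cannot satisfy (3) for different values of $b$. Details are in Appendix B. ∎

The two bounds give the separation.

**Theorem 3.** *For every sufficiently small $\epsilon$, there is a testing problem with finite feature and label sets and uniform features such that, for all $0\le\delta\le\epsilon$,*
$$N_{\rm lab}(\epsilon)\lesssim\epsilon^{-8/5}\ln^{2/5}(1/\epsilon),\qquad N_{\rm full}(\epsilon,\delta)\gtrsim\epsilon^{-9/5}\ln^{1/5}(1/\epsilon).$$

*Proof.* Take $k=\lceil12/\epsilon\rceil$ and $m=\lceil k^{8/5}(\ln k)^{2/5}\rceil$. For small $\epsilon$, this pair is admissible and $\ln m\le2\ln k$. By Theorem 2, $m$ samples give error at most $0.1+e^{-3}/2<1/4$.

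Now let $N\le ck^{9/5}(\ln k)^{1/5}$ with $c\le1$. Then $N\le m^2$ and
$$\Gamma_N\le(20c+1600\sqrt2\,c^{3/2})k.$$
Since $(\epsilon+\delta)k\le26$, a small universal $c$ makes $(\epsilon+\delta)\Gamma_N\le0.4$. By Theorem 1, the error then exceeds $1/4$. ∎

**Remark 1.**

1) **Comparison with the general upper bound.** For any testing problem, a noisy majority vote over $O(1/\epsilon)$ batches gives $N_{\rm full}(\epsilon,0)\lesssim N_{\rm lab}(\epsilon)/\epsilon$ for $\epsilon\le1$ [10]. The largest possible gap with known features is therefore polynomial in $1/\epsilon$, with exponent between $1/5$ and $1$.

2) **Comparison at equal sample size.** Take $m=\lceil k^{3/2}(\ln k)^{1/2}\rceil$ instead, so that $\Gamma_m\lesssim k^{3/4}(\ln k)^{1/4}$. With $m$ samples, label CDP succeeds with budget $\epsilon$. An $(\epsilon',\delta')$-full CDP test needs $\epsilon'+\delta'\gtrsim\epsilon^{3/4}\ln^{-1/4}(1/\epsilon)$.

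3) **Comparison with public unlabeled data.** The lower bound holds with any amount of such data, since the test can generate it itself.

## V. Regression

The problem in Theorem 3 depends on $\epsilon$. We now give one class, independent of $N$ and $\epsilon$, whose two convergence rates differ.

**Theorem 4.** *Fix $d\ge1$, $\beta\in(0,1]$ and $L,T>0$, and let $\kappa=1+2\beta/d$. There is a countable class $\mathcal H$ of smooth functions on $[0,1]^d$, each satisfying $|\eta|<T$ and $|\eta(x)-\eta(x')|\le L\|x-x'\|^\beta$, with the following property. For all sufficiently large $N$, all $\epsilon\in[N^{-7/12},1]$ and all $\delta\in[0,\epsilon]$,*
$$\mathcal R_{\rm full}(\mathcal H;N,\epsilon,\delta)\asymp(\epsilon N)^{-\kappa},\qquad \mathcal R_{\rm lab}(\mathcal H;N,\epsilon)\lesssim N^{-\kappa/2}.$$

*Proof.* (Outline) The bit $b$ switches on a bump supported on a set of volume $m^{-1/2}$. Elsewhere, the function encodes the model of Section IV at an amplitude too small to affect the risk. We take the union over dyadic $m$. A full CDP learner cannot find $b$ when $m$ is a large multiple of $(\epsilon N)^2$, whereas a label CDP learner finds it for $m$ up to order $N$. Details are in Appendix C. ∎

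These distributions satisfy Assumptions 1(a), (c), (d) and 2 of [1]. For $\epsilon=N^{-a}$ with $1/2<a\le7/12$, the ratio of the two risks is at least of order $N^{\kappa(a-1/2)}$. Polynomially small budgets are also the regime in which the privacy term of [1] dominates for bounded labels.

## VI. Comparison with Convex Hypotheses

The sets $\mathcal P_0,\mathcal P_1$ of Section IV are not closed under mixtures. The next theorem shows that this is necessary.

**Theorem 5.** *Let $\mathcal P_0,\mathcal P_1$ be nonempty, disjoint, closed convex sets of distributions on a finite set $\mathcal X\times\mathcal Y$, all with the same feature marginal. For $0<\epsilon\le1/2$,*
$$N_{\rm lab}(\epsilon)\le N_{\rm full}(\epsilon,0)\le800\,N_{\rm lab}(\epsilon).$$

*Proof.* (Outline) A saddle point supplies one bounded statistic that works for all distributions, together with one hardest pair. The statistic gives a full CDP test. The pair gives a matching lower bound through a coupling that preserves features. Details are in Appendix D. ∎

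## VII. Conclusion

Making the features public can improve central privacy by a polynomial factor, even when their distribution is already known. The constant factor comparison of [1] holds for tests between convex hypotheses, but it fails for general tests and for subclasses of the Hölder ball.

The construction uses labels that carry many bits. In Theorem 4 these bits are stored in exact real values. The test (4) is also not claimed to be computationally efficient. We leave open whether a polynomial gap exists for binary labels, and what the largest exponent in Remark 1 is.

## Appendix A. Proof of Theorem 1

Use the same pairs $(t_i,j_i)$, $i\le N$, in both datasets. Let $E$ be the event that the $j_i$ are distinct. Then $\mathrm P(E^c)\le N^2/(2G)\le0.01$. On $E^c$, complete the two datasets independently. From now on, condition on pairs for which $E$ holds.

**Ordinary samples.** Draw the table $u$ and the signs $\sigma_i$ of $D_0$. For each ordinary $i$, put $v_i=\sigma_iu_{j_i}$. The pairs $(\sigma_i,v_i)$ are independent and uniform on $\{\pm1\}\times\{-r,\dots,r\}$. They are also independent of the remaining signs and table entries. Define
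$$(\sigma_i',v_i')=\begin{cases}(\sigma_i,\;v_i-1),&v_i>-r,\\(-\sigma_i,\;r),&v_i=-r.\end{cases}\tag{5}$$
Set $u'_{j_i}=\sigma_i'v_i'$, and leave all other signs and table entries unchanged.

The map (5) is a bijection of $\{\pm1\}\times\{-r,\dots,r\}$. Hence $(u',\sigma')$ has the same law as $(u,\sigma)$, and we may use it to generate $D_1$.

If $v_i>-r$, then sample $i$ has the same feature in both datasets. It also has the same label, because $1+v_i'=v_i$. The expected number of differing ordinary samples is therefore at most
$$\frac N{2r+1}\le\frac{20N}{\sqrt m}.$$

**Reference samples.** In the first case of (5), $|u'_{j_i}-u_{j_i}|=1$. In the second case, $u'_{j_i}=-\sigma_ir=u_{j_i}$. Thus $\|u-u'\|_2^2\le N$.

For two distributions on $\{\pm1\}$ with means $a,a'\in[-1/2,1/2]$,
$$D_{KL}\le\chi^2=\frac{(a-a')^2}{1-a'^2}\le\frac43(a-a')^2.$$
This applies to each coordinate of a reference label, since $s\ge2r$. By additivity of $D_{KL}$ and Pinsker's inequality, the laws of a reference label under $u$ and $u'$ are within total variation $\sqrt N/s$.

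Given the tables and features, couple the reference labels maximally and independently across samples. Both datasets then have the required laws. Each sample is a reference sample with probability $4k/m$, and $s\ge m/(400\sqrt{k\ln m})$. After averaging over the $(t_i,j_i)$, the expected number of differing reference samples on $E$ is at most
$$\frac{4kN}m\cdot\frac{\sqrt N}s\le\frac{1600(Nk)^{3/2}\sqrt{\ln m}}{m^2}.$$

The two contributions sum to $\Gamma_N$. By Lemma 1, the error probabilities of a private test on $D_0$ and $D_1$ sum to at least $0.99-(\epsilon+\delta)\Gamma_N$. Each is at most the worst-case error. ∎

## Appendix B. Proof of Theorem 2

**Lemma 2.** *For every $b$ and $u$, a batch drawn from $P_{b,u}$ lies in $\mathcal G_b$ with probability at least $0.9$.*

*Proof.* The count $|B|$ is binomial with mean $4k$. By Chebyshev's inequality, (1) fails with probability at most $1/k\le0.01$.

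The sum in (3) equals $\sum_{i\le m}\mathbf 1(t_i>4k)\sigma_iu_{j_i}$. It has mean zero and variance at most $mr^2$. Hence (3) fails with probability at most $16r^2/m\le0.04$.

The $j_i$ are distinct except with probability at most $0.01$. Condition on features for which they are distinct and (1) holds. The summand in (2) equals $\xi_{il}-b$, where
$$\xi_{il}=\sigma_i\big(sY_l(j_i)-u_{j_i}\big).$$
The $\xi_{il}$ are independent and centered, and each lies in an interval of length $2s$.

For fixed $I,J$, there are at most $6k^2$ summands. The terms $-b$ contribute at most $6k^2\le km/32$ in absolute value. By Hoeffding's inequality,
$$\mathrm P\Big(\Big|\sum_{i\in I,\,l\in J}\xi_{il}\Big|>\frac{km}{32}\Big)\le2\exp\Big(-\frac{m^2}{12288s^2}\Big)\le2m^{-3k}.$$
There are at most $(m+1)^k2^{6k}\le m^{2k}$ pairs $(I,J)$. Thus (2) fails with conditional probability at most $2m^{-k}\le0.01$. The four failure probabilities sum to less than $0.1$. ∎

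**Lemma 3.** *If $D\in\mathcal G_0$ and $D'\in\mathcal G_1$ have identical features, then they differ in more than $k$ labels.*

*Proof.* Suppose that they differ in at most $k$ labels. Let
$$I=\{i\in A:Y_i\ne Y_i'\},\qquad J=\{l\in B:Y_l=Y_l'\}.$$
Then $|I|\le k$, and $|J|\ge k$ by (1). Apply (2) to both batches with these sets, and subtract. The terms $s\sigma_iY_l(j_i)$ cancel, which leaves
$$|J|\,\Big|\sum_{i\in I}(Y_i'-Y_i)\Big|\le\frac{km}8.$$
Therefore $\sum_{i\in A}(Y_i'-Y_i)\le m/8$. On the other hand, (1) and (3) give
$$\sum_{i\in A}(Y_i'-Y_i)\ge|A|-\frac m2\ge\frac m2-6k>\frac m8,$$
a contradiction. ∎

**Privacy guarantee.** Changing one label affects one batch and changes its value of $\rho$ by at most one. The Laplace mechanism [2] therefore makes (4) $\epsilon$-label CDP.

**Error bound.** We have $\rho=0$ on $\mathcal G_0$, and $\rho=k$ on $\mathcal G_1$ by Lemma 3. By Lemma 2 and Hoeffding's inequality, more than $M/4$ batches fall outside $\mathcal G_b$ with probability at most $e^{-2(0.15)^2M}\le e^{-M/25}$. For $M=1$, this probability is at most $0.1$.

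Otherwise, the sum of the scores is at most $Mk/4$ when $b=0$ and at least $3Mk/4$ when $b=1$. The noise then causes an error with probability at most $\frac12e^{-\epsilon Mk/4}$. ∎

## Appendix C. Proof of Theorem 4

Throughout, $\epsilon N\ge N^{5/12}$.

**Construction.** Fix a smooth function $\phi:\mathbb R^d\to[0,1]$ that is positive exactly on $(0,1)^d$. For a box $Q$, let $\phi_Q$ be the rescaled copy that is positive exactly on the interior of $Q$. Split $[0,1]^d$ along its first coordinate into three equal slabs $S_1,S_2,S_3$.

For each integer $\ell\ge\ell_0$, let $m=2^\ell$ and $k=\lceil m^{7/12}\rceil$. Choose $\ell_0$ so that these pairs are admissible and $h=m^{-1/(2d)}\le1/3$. Take a cube $Q_\ell\subseteq S_1$ of side $h$, and put $\psi_\ell=c_0h^\beta\phi_{Q_\ell}$. For a small $c_0$ independent of $\ell$, this function is bounded by $T/2$ and has Hölder constant at most $L/2$. Moreover,
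$$|Q_\ell|=m^{-1/2},\qquad\|\psi_\ell\|_2^2\asymp m^{-\kappa/2}.$$

We next write the labels of Section IV as functions of a seed $\omega\in\Omega=[2s]^G$. For an ordinary feature $x=(t,j,\sigma)$, set $y_{b,u}(x,\omega)=b+\sigma u_j$. For a reference feature, let coordinate $j'$ of $y_{b,u}(x,\omega)$ be $+1$ if $\omega_{j'}\le s+u_{j'}$, and $-1$ otherwise. For independent uniform $x$ and $\omega$, the pair $(x,y_{b,u}(x,\omega))$ has law $P_{b,u}$.

Partition $S_3$ into congruent boxes $Q_{x,\omega}$ indexed by $\mathcal X\times\Omega$, and fix an injection $\iota:\mathcal Y\to(0,1]$. For each permutation $\pi$ of $\Omega$, define
$$\eta_{\ell,b,u,\pi}=b\psi_\ell+a_\ell\Big(\phi_{S_2}+\sum_{x,\omega}\iota\big(y_{b,u}(x,\pi(\omega))\big)\,\phi_{Q_{x,\omega}}\Big).\tag{6}$$
Let $\mathcal H_\ell$ be the finite set of these functions, and let $\mathcal H=\bigcup_{\ell\ge\ell_0}\mathcal H_\ell$.

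It remains to choose $a_\ell>0$. Distinct members of $\mathcal H_\ell$ disagree on a set of measure at least some $p_\ell>0$. Neither $p_\ell$ nor $|\mathcal H_\ell|$ depends on $a_\ell$. Consider the exponential mechanism [15] that selects $\eta'\in\mathcal H_\ell$ with probability proportional to
$$\exp\Big(-\frac\epsilon4\,\#\{i:\eta'(X_i)\ne Y_i\}\Big).\tag{7}$$
It is $(\epsilon/2,0)$-full CDP. If the true function lies in $\mathcal H_\ell$, it has weight one, so the mechanism errs with probability at most
$$|\mathcal H_\ell|\big(1-p_\ell(1-e^{-\epsilon/4})\big)^N\le|\mathcal H_\ell|e^{-p_\ell N^{5/12}/8}.$$
Choose $N_\ell\ge2^\ell$ such that this is at most $N^{-\kappa}$ for all $N\ge N_\ell$. Finally, choose the $a_\ell$ distinct and small enough that $a_\ell<T/2$, that $a_\ell^2\le N_\ell^{-\kappa}$, and that the second term of (6) always has Hölder constant at most $L/2$. Then $\mathcal H$ has the stated regularity.

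**Lower bound.** Choose $\ell$ with
$$10^5(\epsilon N)^2\le m<2\cdot10^5(\epsilon N)^2.$$
For large $N$, we have $\ell\ge\ell_0$ and $N\le m^2$. For each $b$, draw $u$ and $\pi$ independently and uniformly.

Let $\omega_i$ be the seed index of sample $i$ when it falls in $S_3$. We first replace each $\pi(\omega_i)$ by a fresh uniform seed. The $\omega_i$ are distinct except with probability at most $N^2/(2|\Omega|)$. When they are distinct, their images form a sample without replacement, which is within total variation $N^2/(2|\Omega|)$ of an independent sample. Since $|\Omega|\ge G$, the replacement changes the law of each dataset by at most $0.02$.

The modified dataset can be generated from the dataset $D_b=(x_i,y_i)_{i\le N}$ of Theorem 1, as follows. For each $i$, choose a slab uniformly.

- If the slab is $S_1$ or $S_2$, draw $X_i$ uniformly in it and label it by (6). This label does not depend on $u$ or $\pi$.
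- If the slab is $S_3$, draw $\omega_i$ uniformly and place $X_i$ at a uniform relative position in $Q=Q_{x_i,\omega_i}$. Give it the label $a_\ell\iota(y_i)\phi_Q(X_i)$.

Apply this procedure to the coupled pair $(D_0,D_1)$ with the same auxiliary randomness. The resulting samples differ only where $D_0$ and $D_1$ differ or where $X_i\in Q_\ell$. By Lemma 1, the outputs of a full CDP learner under $b=0$ and $b=1$ are within total variation
$$0.05+2\epsilon\Big(\frac N{\sqrt m}+\Gamma_N\Big)\le0.05+\frac{42\,\epsilon N}{\sqrt m}+O\big(\epsilon N^{3/2}m^{-9/8}\sqrt{\ln m}\big).$$
The middle term is less than $0.14$. The last term is
$$O\big(N^{1/2}(\epsilon N)^{-5/4}\sqrt{\ln N}\big)=O\big(N^{-1/48}\sqrt{\ln N}\big).$$
The total is therefore at most $1/2$ for large $N$.

It follows that the test $\mathbf 1(\langle\hat\eta,\psi_\ell\rangle>\|\psi_\ell\|_2^2/2)$ has average error at least $1/4$. Since $\langle\eta,\psi_\ell\rangle=b\|\psi_\ell\|_2^2$, an error implies $\|\hat\eta-\eta\|_2\ge\|\psi_\ell\|_2/2$. Hence
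$$\mathcal R_{\rm full}\ge\frac{\|\psi_\ell\|_2^2}{16}\gtrsim(\epsilon N)^{-\kappa}.$$

**Upper bounds: common step.** Both learners first spend budget $\epsilon/2$ to identify $\ell$. For each $\ell'\ge\ell_0$ with $2^{\ell'}\le N^2$, count the samples in the interior of $S_2$ with $Y_i=a_{\ell'}\phi_{S_2}(X_i)$. Add independent $\mathrm{Lap}(4/\epsilon)$ noise to each count. The vector of counts has $\ell_1$-sensitivity two, so this step is $(\epsilon/2,0)$-full CDP.

If exactly one noisy count exceeds $N/8$, call its index $\hat\ell$. Otherwise, output zero. Given $\hat\ell$, run (7) on $\mathcal H_{\hat\ell}$ if $N\ge N_{\hat\ell}$. If $N<N_{\hat\ell}$, output $\hat b\psi_{\hat\ell}$, where $\hat b$ is a test with budget $\epsilon/2$ specified below. Privacy follows by composition.

Except with probability
$$e^{-N/72}+2(\log_2N)e^{-\epsilon N/32}=O(N^{-\kappa}),$$
the slab $S_2$ contains at least $N/4$ samples and every noise variable has magnitude less than $N/8$. On this event, there are two cases for the true index $\ell$.

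- If $2^\ell>N^2$, the output is zero. Its loss is at most $\|\psi_\ell\|_2^2+a_\ell^2\lesssim N^{-\kappa}$.
- If $2^\ell\le N^2$, then $\hat\ell=\ell$. Either $N\ge N_\ell$ and (7) errs with probability at most $N^{-\kappa}$, or $N<N_\ell$ and $a_\ell^2\le N^{-\kappa}$.

All losses are at most $4T^2$. The risk is therefore
$$O\big(N^{-\kappa}+m^{-\kappa/2}\,\mathrm P(\hat b\ne b)\big),\tag{8}$$
where $\hat b$ is run with the true index.

**Upper bound for full CDP.** Let $w=m^{-1/2}$. Count the samples in $Q_\ell$ with nonzero label, add $\mathrm{Lap}(2/\epsilon)$, and return $\hat b=1$ if the result exceeds $Nw/2$. The count is zero when $b=0$ and has law $\mathrm{Bin}(N,w)$ when $b=1$. By Chernoff's inequality and the Laplace tail, the error is at most $2e^{-\epsilon Nw/32}$. Since $w^\kappa e^{-\epsilon Nw/32}\lesssim(\epsilon N)^{-\kappa}$, the bound (8) is $O((\epsilon N)^{-\kappa})$.

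**Upper bound for label CDP.** If $m>N/4$, set $\hat b=0$. Then (8) is $O(N^{-\kappa/2})$.

Otherwise, take the first $\lceil N/4\rceil$ samples in $S_3$. If there are fewer, which has probability at most $e^{-N/72}$, set $\hat b=0$. Decode a sample in $Q=Q_{x,\omega}$ as
$$\Big(x,\ \iota^{-1}\Big(\frac{Y}{a_\ell\phi_Q(X)}\Big)\Big),$$
using a fixed default label whenever this is undefined. For every $\pi$, the decoded samples are i.i.d. from $P_{b,u}$. Apply (4) to them with budget $\epsilon/2$. The selection of samples and the decoded features depend only on the original features, so this step is $\epsilon/2$-label CDP.

Here $M\ge N/(8m)$ and $\epsilon Mk\ge(N/m)^{5/12}/8$. By Theorem 2, for a universal $c>0$,
$$\mathrm P(\hat b\ne b)\lesssim e^{-c(N/m)^{5/12}}\lesssim(m/N)^{\kappa/2}.$$
Thus (8) is again $O(N^{-\kappa/2})$. ∎

## Appendix D. Proof of Theorem 5

The first inequality holds because pure full CDP implies label CDP.

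For $\varphi:\mathcal X\times\mathcal Y\to[-\epsilon,\epsilon]$, $P\in\mathcal P_1$ and $Q\in\mathcal P_0$, define
$$\Phi(\varphi;P,Q)=\mathbb E_P[\varphi-\varphi^2]-\mathbb E_Q[\varphi+\varphi^2].$$
This function is continuous, concave in $\varphi$ and affine in $(P,Q)$, and its domains are compact and convex. It therefore has a saddle point $(\varphi^*;P^*,Q^*)$. Let $\Delta$ be its value.

Let $p,q$ be the mass functions of $P^*,Q^*$. On the set where $p+q>0$, put $z=(p-q)/(p+q)$. All sums below are over this set. The choice $\varphi=\frac12\mathrm{sign}(z)\min(|z|,\epsilon)$ gives
$$4\Delta\ge\sum(p+q)\min(z^2,\epsilon|z|)>0.\tag{9}$$

**Lower bound for label CDP.** Write $p-q=g+f$, where $g=(p-q)\mathbf 1(|z|\le\epsilon)$. By (9),
$$\sum\frac{g^2}{p+q}\le4\Delta,\qquad\sum|f|\le\frac{4\Delta}\epsilon.$$
The feature marginals agree, so $\sum_yg(x,y)=-\sum_yf(x,y)$ for each $x$. For each $x$, shrink towards zero those entries of $g(x,\cdot)$ that have the sign of $\sum_yg(x,y)$, until this sum vanishes. The result $g'$ satisfies $|g'|\le|g|$ and $\sum|g-g'|\le\sum|f|$.

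The function $q+g'$ lies pointwise between $q$ and $p$. It defines a distribution $P'$ with the same feature marginal, and $\mathrm{TV}(P^*,P')\le4\Delta/\epsilon$. Wherever $g'\ne0$, we have $|z|\le1/2$ and hence $q\ge(p+q)/4$. Therefore
$$D_{KL}(P'\|Q^*)\le\sum_{g'\ne0}\frac{g'^2}q\le16\Delta.$$

Couple $N$ samples from $P^*$ and $P'$ with identical features and maximally coupled labels. The expected number of differing labels is at most $4N\Delta/\epsilon$. By Lemma 1 and Pinsker's inequality, the outputs of a label CDP test under $P^*$ and $Q^*$ are within total variation
$$4N\Delta+\sqrt{8N\Delta}.$$
This is less than $1/2$ when $N\Delta\le1/50$. Hence $N_{\rm lab}(\epsilon)>1/(50\Delta)$.

**Upper bound for full CDP.** The numbers $\min_{P\in\mathcal P_1}\mathbb E_P[\varphi^*-\varphi^{*2}]$ and $\max_{Q\in\mathcal P_0}\mathbb E_Q[\varphi^*+\varphi^{*2}]$ differ by $\Delta$. Let $\tau$ be their midpoint, and return $1$ if
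$$\sum_{i=1}^N\varphi^*(X_i,Y_i)+\mathrm{Lap}(2)>N\tau.$$
The sum has sensitivity at most $2\epsilon$, so the test is $(\epsilon,0)$-full CDP.

Take any distribution in either hypothesis, and let $v=\mathbb E[\varphi^{*2}]$. The mean of $\varphi^*$ lies on the correct side of $\tau$, at distance at least $v+\Delta/2$. By Chebyshev's inequality, the error is at most
$$\frac{Nv+8}{N^2(v+\Delta/2)^2}\le\frac1{2N\Delta}+\frac{32}{(N\Delta)^2}.$$
This is less than $1/4$ when $N\Delta\ge16$. Consequently,
$$N_{\rm full}(\epsilon,0)\le\lceil16/\Delta\rceil\le800\,N_{\rm lab}(\epsilon).\qquad∎$$
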